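# A Square-Root Law for Characteristic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characteristic generators, consistency models and mean flows are trained to reproduce the flow map of the probability flow ODE. Suppose the target is a distribution in a ball of radius $R$, smoothed by Gaussian noise of level $\sigma$. Grönwall's inequality then bounds the sensitivity of this map by $\exp(O(R^2/\sigma^2))$. We determine its true size at a typical seed, up to logarithmic factors in the exponent. It is at most $\exp(O(R/\sigma))$ for every target. Conversely, in every large dimension $d$, some target with $R/\sigma\le\sqrt d$ has typical sensitivity $\exp(\sqrt d/\mathrm{polylog}\,d)$. The lower bound concerns the exact flow. It extends to the Lipschitz constant of every generator that approximates this flow to quasi-polynomial accuracy, and it limits both few-step distillation and the Hölder stability of the Kim–Milman map. The proof embeds a chaotic network of pulse-coupled units in the reverse heat flow.

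## 1. Introduction

Diffusion and flow-based samplers solve an ODE through many network evaluations. One-step methods [10, 13, 21] replace this computation by a single network fitted to the ODE's flow map. The regularity of that map determines the Lipschitz constant the network needs, and how strongly estimation and discretization errors are amplified.

Ding et al. [10] prove convergence rates for one such method, the characteristic generator, on Gaussian-smoothed targets. Their hypothesis class has a Lipschitz budget exponential in the Lipschitz constant of the velocity, and hence exponential in the dimension. The later analysis of Yakovlev [24] contains factors $\exp(O(\sigma^{-2}))$ and $\exp(O(\sigma^{-4}))$.

Such factors are unavoidable at the worst seed, for instance on the boundary between two modes. But a generator is trained and used on typical seeds. This leads to the question studied here:

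> *How sensitive can the flow map be at a typical seed, and how much of the exponential Grönwall factor is real?*

The answer is that the correct exponent is the square root of the worst-case exponent.

### 1.1. Contributions

(i) We bound the sensitivity at typical seeds by $\exp(O(R/\sigma))$ for every target (Theorem 3.1). For data of intrinsic dimension $d^*$, linear or not, the bound becomes $(R/\sigma)^{O(\sqrt{d^*})}$. This part is a short consequence of known identities.

(ii) We prove a matching lower bound for the exact probability flow (Theorem 3.5). This is the main result. It is sharp, up to logarithms in the exponent, both in $R/\sigma$ and in $d$.

(iii) We deduce that $\widetilde\Theta(\sqrt d)$ jumps are necessary and sufficient to make each jump well conditioned (Corollary 3.6). We also show that Hölder stability in the target, with a quasi-polynomial constant, cannot hold with exponent above $\widetilde O(d^{-1/2})$ (Corollary 3.7).

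### 1.2. Main Results

**Assumption 1.** The prior is $\mu_0=\mathcal N(0,I_d)$.

**Assumption 2.** The target is $\mu_1=\mathcal N(0,\sigma^2I_d)*\nu$, where $\nu$ is any distribution supported in the centered ball of radius $R$.

After a translation, this includes the targets of [10], with $R=\sqrt d/2$. Let $g^*=g^*_{0,1}$ be the probability flow map from $\mu_0$ to $\mu_1$.

**Theorem 1.1** (Informal version of Theorem 3.1). *For every target, $\|\nabla g^*\|\le\sigma e^{5R/\sigma}$ on $99\%$ of the seeds. On these seeds, $g^*$ agrees with a map of Lipschitz constant $\sigma e^{O(1+R/\sigma)}$.*

**Theorem 1.2** (Informal version of Theorem 3.5). *For every large $d$, there is a target with $\sigma=1$ and $R=\sqrt d$ such that $\|\nabla g^*\|\ge\exp(\sqrt d/\mathrm{polylog}\,d)$ on $99\%$ of the seeds. Every sufficiently accurate approximation of $g^*$ has Lipschitz constant at least this large.*

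**Table 1.** Size of $\log\|\nabla g^*\|$ for $\sigma=1$ and $R=\sqrt d$.

| Seeds | Targets | Size | Source |
|---|---|---|---|
| All | All | $O(d)$ | [10, 17] |
| Typical | All | $O(\sqrt d)$ | Theorem 3.1 |
| Typical | Hardest | $\ge\sqrt d/\mathrm{polylog}\,d$ | Theorem 3.5 |

### 1.3. Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The constants $c,C>0$ are absolute, and $\mathrm{poly}$ denotes a quantity at most $d^C$.

The construction uses an integer $L\asymp\log d$. A quantity is *negligible* if it is $O(e^{-cL^2})$. It remains negligible after multiplication by $\mathrm{poly}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. In the lower bound, $d$ is always sufficiently large.

### 1.4. Organization

Section 2 normalizes the flow and constructs the hard target. Section 3 states the results, and Section 4 discusses their limits. Related work and all proofs are in the appendices.

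## 2. Characteristics and a Hard Target

### 2.1. Characteristics and Probability Flow ODE

Consider an interpolant $X_\tau=\alpha_\tau X_0+\beta_\tau X_1$ as in [10], for example the linear or Föllmer interpolant. Its flow maps $g^*_{\tau,\tau'}$ are generated by the velocity $\mathbb E[\dot X_\tau\mid X_\tau=x]$. Put
$$\varkappa_\tau=(\alpha_\tau^2+\sigma^2\beta_\tau^2)^{1/2},\qquad t(\tau)=\beta_\tau/\varkappa_\tau\in[0,1/\sigma].$$

Let $U\sim\nu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Denote by $m(t,x)$, $\Sigma(t,x)$ and $\mathcal T(t,x)$ the mean, covariance and third central moment of $U$ given $tU+Z=x$. Let $\Psi_{s,t}$ be the flow of
$$\dot x=m(t,x).\tag{2.1}$$
We write $x(t)=\Psi_{0,t}(X_0)$ and $J_{s,t}=\nabla\Psi_{s,t}(x(s))$.

**Proposition 2.1** (Normalized flow).

*(a) The point $x(t)$ has the law of $tU+Z$, and $g^*_{\tau,\tau'}(x)=\varkappa_{\tau'}\Psi_{t(\tau),t(\tau')}(x/\varkappa_\tau)$. In particular, $g^*=\sigma\Psi_{0,1/\sigma}$.*

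*(b) We have $\nabla m=t\Sigma$ and $\nabla^2m=t^2\mathcal T$. The forward flow never decreases distances, and $\|J_{s,s'}\|\le\|J_{t,t'}\|$ whenever $[s,s']\subset[t,t']$.*

### 2.2. Amplifiers

Let $h=\sqrt d/(\log d)^{C_1}$, and set
$$L=\lceil\log h\rceil,\quad N=L^{20},\quad n=L^{30},\quad q=N^{10},\quad P=N^{C_0},$$
$$B=\lfloor\sqrt h/P\rfloor,\qquad D=\lceil hP^{20}\rceil .$$
Here $C_0$, and then $C_1$, are large absolute constants. For $c$ uniform on the unit sphere of $\mathbb R^D$, let $\mathsf N(s)=\mathbb Ee^{s\langle c,e_1\rangle}$. Set
$$M=\big\lceil e^h/\mathsf N(\sqrt{h^2+hD})\big\rceil,\qquad b=\frac{1-1/(Nq)}{1-1/N}.$$

An *amplifier* consists of $B$ blocks. Each block is a copy of $\mathbb R^D$ containing $M+1$ independent uniform unit vectors, called *atoms*. Any two atoms in different blocks receive an independent *coupling*
$$r(c,c')=\begin{cases}q&\text{with probability }1/(Nq),\\ 1/b&\text{otherwise,}\end{cases}$$
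so that $\mathbb Er=1$.

A *configuration* $X=(c_1,\dots,c_B)$ selects one atom per block and has probability proportional to $\prod_{i<j}r(c_i,c_j)$. The amplifier of scale $\varrho$ is the law of $\varrho X$. It is *critical* at time $t$ if $|t^2\varrho^2-h|\le\sqrt h$. We take $O(\sqrt h)$ amplifiers with $\varrho^2\in[h/4,h]$, so that one is critical at each $t\in[1,2]$.

The mechanism is as follows. Near the critical time, the posteriors of the blocks collapse onto single atoms one after another; we say that the blocks *fire*. Each firing multiplies the remaining waiting time of most other blocks by $b$, and greatly shortens that of a few. Differences between firing times therefore grow by a factor $b$ per firing.

### 2.3. Clocks

Set $\Lambda=N^2h$ and $\Delta=1/(L^2\Lambda)$. Fix $\lceil e^\Lambda\rceil$ unit vectors in dimension $O(\Lambda)$ whose pairwise inner products are at most $10^{-3}$ in modulus; random vectors have this property.

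A *clock* of scale $\varrho$ is the uniform law on these vectors multiplied by $\varrho$. We take $4L^6$ clocks for each scale $\varrho=\sqrt\Lambda(1+\Delta)^i$, $i\in\mathbb Z$, in $[\sqrt\Lambda/4,4\sqrt\Lambda]$.

Every vector of every clock receives an independent uniform *label* from a set of size $\lceil e^{L^2}\rceil$. A *gate* is specified by $L^6$ distinct clocks and one label for each. It is the indicator that fewer than three quarters of these clocks show the specified label. There are $e^{O(L^8)}$ gates.

### 2.4. Weak Coupling

Let $U$ have the product law of all amplifiers and clocks, completed by *idle* coordinates equal to zero. Each amplifier, each clock, and the idle subspace is called a *factor*. For $C_1$ large, at least $d/2$ coordinates are idle and $|U|^2\le d/8$.

Let $(\phi_a,E_a)_{a\in\mathcal I}$ list all pairs consisting of a gate and an elementary affine map, $u\mapsto u_ie_j$ or $u\mapsto e_j$. Define
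$$U_\theta=U+\sum_{a\in\mathcal I}\theta_a\,\phi_a(U)E_a(U),\qquad \varepsilon=e^{-L^9},\tag{2.2}$$
where the $\theta_a$ are independent and uniform on $[-\varepsilon/|\mathcal I|,\varepsilon/|\mathcal I|]$.

The hard target has $\sigma=1$ and $\nu=\mathrm{Law}(2U_\theta)$, for a suitable realization of the atoms, couplings, labels and $\theta$. Its map $g^*$ is the flow (2.1) of $U_\theta$ from time $0$ to time $2$. Until this realization is fixed, probabilities refer to the construction and the seed jointly.

## 3. Sensitivity Analysis

### 3.1. Upper Bound for Arbitrary Targets

**Theorem 3.1** (Upper bound). *Under Assumptions 1 and 2, let*
$$\mathcal L(X_0)=\int_0^{1/\sigma}t\,\|\Sigma(t,x(t))\|\,dt,$$
*and let $I$ be the mutual information between $U$ and $U+\sigma Z$. Then $\|\nabla g^*\|\le\sigma e^{\mathcal L}$ and*
$$\|\mathcal L\|_{L^2(\mu_0)}\le\min\Big\{\frac R{2\sigma},\ \frac12+\sqrt{I\log_+(R/\sigma)}\Big\}.$$
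*Moreover, every absolutely continuous curve $\tilde x$ satisfies*
$$|\tilde x(1/\sigma)-x(1/\sigma)|\le6\Big(1+\frac R\sigma\Big)^4e^{\mathcal L(X_0)}\Big(|\tilde x(0)-X_0|+\int_0^{1/\sigma}|\dot{\tilde x}-m(t,\tilde x)|\,dt\Big).\tag{3.1}$$

Inequality (3.1) covers errors in the seed, the denoiser and the solver. It also shows that $g^*$ is Lipschitz on each sublevel set of $\mathcal L$. Theorem 1.1 follows by Chebyshev's inequality and Kirszbraun's extension theorem.

If $K$ balls of radius $\sigma$ cover the support of $\nu$, then conditioning on the ball gives $I\le\log K+\frac12$. Thus, for $K\le(R/\sigma)^{d^*}$, $d^*\ge1$ and $R\ge2\sigma$, the amplification on $99\%$ of the seeds is $(R/\sigma)^{O(\sqrt{d^*})}$.

### 3.2. Analysis for the Amplifier

The next two results concern the unperturbed product law, whose factors evolve independently.

**Proposition 3.2** (Regularity along characteristics). *W.o.p., every factor satisfies, for all $t\in[1,2]$,*
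$$\|\Sigma\|\le C\Lambda,\qquad\|\mathcal T\|\le C\Lambda^{3/2},\qquad\Big|\frac d{dt}m(t,x(t))\Big|\le C\Lambda^{3/2}.$$

**Proposition 3.3** (Short-time amplification). *Consider an amplifier that is critical at $t_0\in[1,2]$. With probability $1-o(1)$, uniformly in $t_0$, there is $t_-\in[t_0-P^2/h,t_0]$ such that its Jacobians satisfy*
$$\|J_{t_-,t_0}\|\ge e^{L^{10}/2},\qquad\|J_{s',t_0}\|\,\|J_{t_-,s}\|\le\mathrm{poly}\cdot\|J_{t_-,t_0}\|$$
*for all $t_-\le s\le s'\le t_0$.*

### 3.3. Analysis for the Weak Coupling

Large gains on successive intervals need not multiply, because they may occur in orthogonal directions. The perturbation (2.2) prevents this.

**Proposition 3.4** (Approximate multiplicativity). *W.o.p., the flow of $U_\theta$ satisfies*
$$\|J_{t,T}\|\,\|J_{1,t}\|\le\varepsilon^{-3/2}\|J_{1,T}\|\qquad\text{for all }1\le t\le T\le2.$$

### 3.4. Lower Bound for Characteristic Generators

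**Theorem 3.5** (Lower bound). *There is an absolute constant $C$ with the following property. For every sufficiently large $d$, set $\mathsf K=\sqrt d/(\log d)^C$. There is a finitely supported $\nu$ in the ball of radius $\sqrt d$ of $\mathbb R^d$ such that, for $\sigma=1$:*

*(a) $\mu_0\{\|\nabla g^*\|\ge e^{\mathsf K}\}\ge0.99$.*

*(b) Every $G:\mathbb R^d\to\mathbb R^d$ with Lipschitz constant at most $e^{\mathsf K}$ satisfies*
$$\mu_0\big\{|G-g^*|\ge e^{-(\log d)^{10}}\big\}\ge1/3.$$

### 3.5. Applications

**Corollary 3.6** (Few-step generation). *For every target and every $k\ge1$, there is a grid $0=t_0<\dots<t_k=1/\sigma$ such that*
$$\big(\mathbb E\log^2\|J_{t_{i-1},t_i}\|\big)^{1/2}\le\frac R{2\sigma k},\qquad i\in[k].$$
*For the target of Theorem 3.5, on $99\%$ of the seeds, every such grid has $\max_i\log\|J_{t_{i-1},t_i}\|\ge\mathsf K/k$.*

**Corollary 3.7** (Instability in the target). *In dimension $2d$, there are targets $\mu_1,\mu_1'$ with $\sigma=1$ and $R=\sqrt d$ whose flow maps satisfy*
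$$W_2(\mu_1,\mu_1')\le\sqrt d\,e^{-\mathsf K/2},\qquad\|g^*_{\mu_1}-g^*_{\mu_1'}\|_{L^2(\mu_0)}\ge\tfrac12e^{-(\log d)^{10}}.$$
*Hence a uniform estimate $\|g^*_{\mu_1}-g^*_{\mu_1'}\|_{L^2}\le e^{\mathrm{polylog}\,d}\,W_2(\mu_1,\mu_1')^{\alpha}$ forces $\alpha\le\mathrm{polylog}(d)/\sqrt d$.*

## 4. Conclusions and Future Work

At typical seeds, the largest possible sensitivity of the probability flow is $\exp(\widetilde\Theta(R/\sigma))$. Polynomial sensitivity bounds therefore require further structure in the data.

The lower bound concerns the characteristic map, which trajectory-based training fits. It does not exclude better conditioned transports to the same target. The hard target has exponentially many atoms, and we do not claim that its denoiser has a small network. Two questions remain open here: whether Theorem 3.5(b) holds at constant accuracy, and whether $\mathcal L$ has better tails than Chebyshev's inequality gives.

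## Outline of the Appendices

Appendix A discusses related work. Appendix B proves the upper bound. Appendices C and D analyze the amplifier and the weak coupling. Appendix E proves Theorem 3.5 and the corollaries.

## Appendix A. Related Work

### A.1. Regularity and stability of flow maps

The map $g^*$ is the heat flow transport of Kim and Milman [16]. Mikulincer and Shenfeld [17] bound its global Lipschitz constant by $\sigma\exp(O(R^2/\sigma^2))$. The stability estimates of [5, 6] require regularity of one target, and for Gaussian mixtures the constant in [6] is exponential in $R^2$. Gao et al. [12] use Jacobian-based stability bounds to study when one-step distillation is unfavorable and to choose time grids. Theorem 3.5 instead bounds the actual Jacobian from below, at most seeds.

Optimal transport maps are Hölder stable with a dimension-independent exponent [8, 19, 22], which may be compared with Corollary 3.7. The scale $\sqrt d$ also appears in the query lower bound of Xun and Price [23]. That bound concerns approximate score oracles and does not cover distilled generators.

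### A.2. Origins of the techniques

The upper bound combines averaging the logarithm of the stretching, as in [7], with a covariance identity [11, 20] that was applied to diffusion sampling in [2].

The collapse of one block is the random energy transition [9], studied for diffusion models in [3]. Planting is a standard device; see [1]. The amplifier resembles the chaotic pulse-coupled networks of [18]. Small random perturbations are used to obtain Lyapunov exponents in [4]. Here the perturbation must come from the target itself, so it also affects the past of each trajectory. We handle this with an elementary version of Kane's strong anticoncentration lemma [15].

## Appendix B. Proof of Results in Sections 2.1 and 3.1

*Proof of Proposition 2.1.* The curve $tU+Z$ has velocity $U$, so its law solves the continuity equation with field $m$. The posterior is proportional to $e^{t\langle u,x\rangle-t^2|u|^2/2}\nu(du)$. Differentiation gives the formulas in (b). In particular, $m$ is bounded and Lipschitz, and its flow transports these laws.

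Gaussian conditioning gives
$$\mathbb E[\dot X_\tau\mid X_\tau=x]=\frac{\dot\varkappa_\tau}{\varkappa_\tau}x+\varkappa_\tau\,\dot t(\tau)\,m\big(t(\tau),x/\varkappa_\tau\big),$$
which proves (a). Since $\nabla m\succeq0$, distances do not decrease and every $J_{s,t}^{-1}$ is a contraction. Finally, $J_{s,s'}=J_{s',t'}^{-1}J_{t,t'}J_{t,s}^{-1}$. ∎

*Proof of Theorem 3.1.* Grönwall's inequality gives $\|J_{0,1/\sigma}\|\le e^{\mathcal L}$. Put $e(t)=\mathbb E\operatorname{tr}\Sigma(t,x(t))\le R^2$. We use the Gaussian channel identities [14, 20]
$$e'(t)=-2t\,\mathbb E\operatorname{tr}\Sigma^2,\qquad I=\int_0^{1/\sigma}t\,e(t)\,dt.$$
By Cauchy–Schwarz,
$$\mathbb E\Big(\int_s^{s'}t\|\Sigma\|\,dt\Big)^2\le\tfrac14(s'^2-s^2)\big(e(s)-e(s')\big).\tag{B.1}$$
This gives the bound $R/(2\sigma)$.

Times $t\le1/R$ contribute at most $1/2$ to $\mathcal L$. The second moment of the remaining contribution is at most
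$$\log_+(R/\sigma)\int_0^{1/\sigma}t^3\,\mathbb E\operatorname{tr}\Sigma^2\,dt\le I\log_+(R/\sigma),$$
by Cauchy–Schwarz and integration by parts.

For (3.1), let $\delta$ be the last bracket and let $\rho=(1+R/\sigma)^{-3}$. We have $\|\nabla^2m\|\le2t^2R^3$. As long as $|\tilde x-x|\le\rho$, Taylor's formula and Grönwall's inequality give $|\tilde x-x|\le e^{\mathcal L+1}\delta$. This settles the case $e^{\mathcal L+1}\delta<\rho$. Otherwise,
$$|\tilde x-x|\le\delta+2R/\sigma\le\delta\big(1+2(R/\sigma)e^{\mathcal L+1}/\rho\big),$$
which also implies (3.1). ∎

## Appendix C. Proof of Results in Section 3.2

In this appendix, $\eta$ denotes a quantity of the form $N^{O(1)}/P$. Exponents written $O(1)$ do not depend on $C_0$. They are enlarged only finitely many times, and $C_0$ is fixed afterwards.

### C.1. The planted law

Fix an amplifier and $t_0\in[1,2]$. Put $H=t_0^2\varrho^2\in[h/4,4h]$. Multiply the state by $t_0\varrho$ and use the time $u=H(t/t_0-1)$. The posterior of a configuration $X$ is proportional to $\prod r\cdot e^{(1+u/H)\langle X,x\rangle}$. The trajectory and a tangent vector obey
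$$\dot x=\mathbb E[X\mid x],\qquad\dot\xi=(1+u/H)\operatorname{Cov}(X\mid x)\,\xi .$$
The block components of the state at $u=0$ are $x_j=Hc_j^*+\sqrt HZ_j$, where $X^*=(c_j^*)$ is drawn from the prior.

Integration by parts on the sphere gives $0\le(\log\mathsf N)'(s)\le s/(D-1)$. Hence $e^{h/3}\le M\le e^{h}+1$.

Let $\mathcal Z$ be the average of $\prod r$ over all configurations. Then $\mathbb E\mathcal Z=1$. Grouping pairs of configurations by their number of shared atoms gives
$$\operatorname{Var}\mathcal Z\le\sum_{k\ge2}(Bq^B/M)^k\le e^{-h/4}.$$
At a total variation cost of at most $\mathbb E|\mathcal Z-1|$, we may therefore use the *planted law*. Under it, the indices of $X^*$ are uniform, and the couplings $r_{ij}=r(c_i^*,c_j^*)$ independently equal $q$ with probability $1/N$. All atoms and all other couplings keep their original independent laws. Note that $\mathbb Er_{ij}^{-1}=1$. We call the $c_j^*$ *planted* and all other atoms *false*.

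For an atom of block $j$, define
$$g(c)=\langle c,x_j\rangle,\qquad\ell(c)=g(c)-\log\big(M\,\mathsf N(|x_j|)\big).$$
W.o.p., for every block and all distinct atoms $c,c'$ in it,
$$|x_j|^2=H^2+HD+O(D\sqrt h),\quad|g(c_j^*)-H|\le L\sqrt h,\quad|\langle c,c'\rangle|\le3P^{-10}.\tag{C.1}$$

Condition on values $x_j$ satisfying the first relation. Write $c=g(c)x_j/|x_j|^2+c^\perp$. The directions of the vectors $c^\perp$ are independent, uniform, and independent of all fields $g$ and couplings.

A false atom is uniform. A planted atom has the *tilted law*, whose density relative to the uniform law is $Me^{\ell(c)}$. Under the tilted law, $g$ has density proportional to
$$e^g(1-g^2/|x_j|^2)^{(D-3)/2}.$$
The logarithm of this density has derivative $O(h^{-1/2})$ at $H$. Its second derivative is at most $-c/h$ everywhere, and at least $-C/h$ for $|g|\le10h$.

Thus the mode of $\ell$ is $\bar\ell+O(\sqrt h)$, where
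$$\bar\ell=H-\log\big(M\,\mathsf N(\sqrt{H^2+HD})\big).$$
We obtain two facts.

**(T1)** A half-line that contains the mode, or ends within $O(L\sqrt h)$ of it, has probability at least $e^{-O(L^2)}$. Conditioned on it, $\ell$ has density $O(L/\sqrt h)$, and $g-H$ has sub-Gaussian norm $O(L\sqrt h)$.

**(T2)** At a critical time, $\bar\ell=O(\sqrt h)$. On $|\ell|\le3\sqrt h$, the density is then of order $h^{-1/2}$, and its logarithmic derivative is $O(h^{-1/2})$.

We also use that $|\log r|\le\log q$ and $2B\log q\le\sqrt h$.

### C.2. Planted atoms

For $T\subset[B]$, let
$$W(T)=\prod_{j\in T}e^{\ell(c_j^*)}\prod_{i<j\in T}r_{ij}.$$
Let $F$ maximize $W$, and put $a_j=\ell(c_j^*)+\sum_{i\in F\setminus\{j\}}\log r_{ij}$. Almost surely, $a_j>0$ exactly when $j\in F$.

**Lemma C.1.** *(a) W.o.p., the $k$-th smallest $|a_j|$ is at least $kP/N$ for all $k\ge N$. Moreover, w.o.p. $F=\emptyset$ if $\bar\ell<-L\sqrt h$, and $F=[B]$ if $\bar\ell>L\sqrt h$.*

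*(b) At a critical time, the following hold with probability $1-o(1)$.*

1. *The bound in (a) holds for all $k\ge1$.*
2. *After relabeling the blocks, the $n+1$ smallest positive values are $a_0>a_1>\dots>a_n$. They satisfy $a_0=O(nP)$ and differ by at least $\mathsf g:=P/N^3$.*
3. *For $S\subset[n]$, put $v(S)=\min_k|S\triangle[k]|$. Then*
$$V(S):=\prod_{j\in S}\ \prod_{i\in[j-1]\setminus S}r_{ij}^{-1}\le N^2n^{2v(S)}.$$
4. *Let $\mathsf p(j)$ be the largest $i\in[j-1]$ with $r_{ij}=q$, or $0$ if there is none. Call the last nonzero term of $j,\mathsf p(j),\mathsf p(\mathsf p(j)),\dots$ the root of $j$. Then $n$ and $n-1$ have different roots.*

*Proof.* If $|\bar\ell|>L\sqrt h$, then w.o.p. every $\ell(c_j^*)$ has the sign of $\bar\ell$ and modulus at least $3\sqrt h$. This implies (a). Assume now that $|\bar\ell|\le L\sqrt h$.

For any set $G$, define $a_j^G$ with $G$ in place of $F$. Call $G$ *stable* if $a_j^G>0$ exactly for $j\in G$. If $G$ is stable and $|T\triangle G|=k$, then
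$$\log\frac{W(T)}{W(G)}\le-\sum_{j\in T\triangle G}|a_j^G|+k^2\log q.\tag{C.2}$$

Condition on the couplings and on the stability of a fixed $G$. The $a_j^G$ are then independent, with densities $O(L/\sqrt h)$ by (T1). The spacing bound fails at index $k$ with probability at most
$$\binom Bk\Big(\frac{CLkP}{N\sqrt h}\Big)^k\le(CL/N)^k.$$
If it holds for every $k\ge1$, then $G$ is the unique maximizer, by (C.2). Summing over $G$ shows that the expected number of stable sets is at most $2$. Consequently, a property that fails with conditional probability at most $\delta$ for each stable set fails for $F$ with probability at most $2\delta$. This proves (a) and (b1).

At a critical time, w.o.p. at least $cB$ blocks have $\ell(c_j^*)>\sqrt h$, and these lie in $F$. We may thus restrict to $|G|\ge cB$. By (T2) and Chernoff's bound, at least $n+1$ values lie in $[0,CnP]$ with conditional probability $1-o(1)$. The expected number of pairs there at distance below $\mathsf g$ is $O(n/N^3)$. This proves (b2).

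Condition further on all $a_j^G$, and on all couplings except those within $[n]$. By (T2), the remaining couplings have density $1+O(n^2\log q/\sqrt h)$ relative to the independent planted law.

Under that law, $\mathbb EV(S)=1$. Also $\sum_Sn^{-2v(S)}\le3n$, so Markov's inequality gives (b3). Finally, reveal the ancestral lines of $n$ and $n-1$ in decreasing order of index. They meet at $n-1$ with probability $1/N$. They first meet at any given smaller positive index with probability at most $N^{-2}$. Since $n/N^2=o(1)$, (b4) follows. ∎

### C.3. False atoms

Condition on the planted fields and their mutual couplings, on the event of Lemma C.1(a). Take $F_0=F$ or, on the event of part (b), $F_0=F\setminus[n]$. A *pattern* is a subset $S$ of $F\setminus F_0$. The *planted set* of a configuration is the set of blocks in which it uses the planted atom. Its *weight* is $\prod e^{\ell}\prod r$.

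For a false atom in a block outside $F_0$, define its *height*
$$\tilde\ell(c)=\ell(c)+\sum_{i\in F_0}\log r(c_i^*,c).$$
Call it *shallow* if $\tilde\ell(c)>-N^6$.

Tilt the law of this atom and its couplings to $F_0$ by $Me^{\tilde\ell}$. Let $\kappa_j$ be the resulting probability that $\tilde\ell\le N$, and put $\kappa=\prod_{j\notin F_0}\kappa_j$. Let $\mathbb P^\circ$ be the product of these tilted laws, conditioned on all heights being at most $N$. Fact (T1) applies to each of them. Let $\bar g_j$ be the $\mathbb P^\circ$-mean of $g$ in block $j$, and set $\bar g_j=H$ for $j\in F_0$.

A configuration with planted set $F_0\cup S$ and false part $\mathbf c$ has weight
$$W(F_0\cup S)\,\kappa\prod_{j\in S}\kappa_j^{-1}\cdot\omega_S(\mathbf c).$$
This defines $\omega_S$. Call $\mathbf c$ *regular* if all its heights are at most $N$, if
$$\Big|\sum_j(g(c_j)-\bar g_j)\Big|\le h^{0.8},\qquad\sum_j|g(c_j)-\bar g_j|\le h,$$
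and if its $k$-th largest height is at most $-N^6k$ for all $k\ge N^2$. Call it *deep* if the last condition also holds for all $k\ge1$.

Write $\#$ for the number of shallow atoms in $\mathbf c$. Write $X^\perp$ for the sum of $c^\perp$ over its non-shallow atoms. For any configuration, set
$$\mathcal E=\exp\Big(\frac{nLP}h\sum_{j:\,c_j\text{ false}}|g(c_j)-\bar g_j|\Big).$$

**Lemma C.2.** *W.o.p., the following hold for all patterns $S$ and all sets $T$.*

*(a) Every height is at most $N$, and $\sum_{\rm deep}\omega_S=1+O(\eta)$.*

*(b) $\sum_{\rm irregular}\omega_S\,\mathcal E\le e^{-N}$.*

*(c) The sum of weight times $\mathcal E$ over configurations with planted set $T$ is at most $\kappa W(T)e^{N^2+N|T\triangle F_0|}$.*

*(d) $\big\|\sum_{\rm regular}\omega_SX^\perp X^{\perp\top}\big\|\le(2/D)\sum_{\rm regular}\omega_S$.*

*With probability $1-o(1)$, we also have, for all $S$,*
$$\sum\omega_S\big(\mathbf 1_{\text{not deep}}+\#\big)\le n^{2v(S)}\eta,\qquad\sum\omega_S\,\#(\#-1)\le n^{2v(S)}\eta^2.\tag{C.3}$$

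*Proof.* In each block, $\mathbb E\sum_ce^{\tilde\ell(c)}=1$. So a height above $N$ occurs with probability at most $Be^{-N}$. Restrict all sums to heights at most $N$.

*Step 1. First moments.* The couplings that do not enter the heights are independent with mean one. Hence
$$\mathbb E\sum_{\mathbf c}\omega_S(\mathbf c)f(\mathbf c)=\mathbb E^\circ f$$
for every function $f$ of the fields and heights.

By (T1), the height condition fails at index $k$ with $\mathbb P^\circ$-probability at most
$$\binom Bk(CLN^6k/\sqrt h)^k\le\eta^k.$$
The two field conditions fail with probability at most $e^{-h^c}$. Moreover,
$$\mathbb E^\circ\#\le\eta,\qquad\mathbb E^\circ\#(\#-1)\le\eta^2,\qquad\mathbb E^\circ\mathcal E^2\le e^{O(nL^2)}.$$
Markov's inequality, applied to the sum over $S$ with weights $n^{-2v(S)}$, gives (C.3). By Cauchy–Schwarz, the sum in (b) has expectation at most $\eta^{N^2/2}e^{O(nL^2)}$. Since $nL^2=o(N^2)$, this permits a union bound over the $2^n$ patterns.

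For (c), let $k=|F_0\setminus T|$. The couplings to these $k$ planted atoms are no longer tilted. This changes each height by at most $2k\log q$. By (T1), it increases each $\kappa_j$ by a factor at most $\exp(CLk\log q/\sqrt h)$.

Each block of $T\setminus F_0$ removes a factor $\kappa_j\ge e^{-CL^2}$ from $\kappa$. The expectation of the sum in (c) is therefore at most
$$\kappa W(T)\exp\big(CnL^2+CL^2|T\triangle F_0|\big).$$
Apply Markov's inequality with weights $B^{-2|T\triangle F_0|}$.

*Step 2. Second moments.* We claim that
$$\mathbb E\sum\omega_S(\mathbf c)\,\omega_S(\mathbf c')\le e^{-N^5},\tag{C.4}$$
where the sum runs over regular pairs sharing a non-shallow atom.

Fix the set of $k$ blocks in which the pair agrees. Summing over the other atoms of $\mathbf c'$ contributes expectation at most one. The second copies of the shared variables contribute at most
$$e^{CL^2k}q^{k^2+kn}\exp\Big(\sum_{\rm shared}\tilde\ell\Big).$$
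For $k<N^2$, the sum of shared heights is at most $-N^6+kN$. For $k\ge N^2$, regularity bounds it by
$$N^3-N^6\sum_{i=N^2}^ki\le N^3-N^4k^2/2.$$
Summing over $k$ and the at most $B^k$ sets proves (C.4).

Configurations with no common false atom involve independent variables. So the deep sum has variance at most $e^{-N^5}$ and mean $1-O(\eta)$. This proves (a).

For (d), average the matrix over the directions of the $c^\perp$. The mean has norm at most $(D-1)^{-1}\sum_{\rm regular}\omega_S$. The centered terms belonging to different pairs of atoms are uncorrelated. Thus the expected squared Frobenius norm of the fluctuation is at most $CB^2$ times the left side of (C.4). Markov's inequality and (a) finish the proof. ∎

### C.4. Proof of Proposition 3.2

In each factor, $|U|$ is constant. Therefore
$$\frac d{dt}m=\operatorname{Cov}\big(U,\langle U,x+tm\rangle\big).\tag{C.5}$$
A clock has $|U|\le4\sqrt\Lambda$ and, w.o.p., $|x(t)|\le C\sqrt\Lambda$. All three bounds follow for clocks.

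For an amplifier, fix the time and take $F_0=F$. By Lemma C.2(a), the total weight is at least $\kappa W(F)/2$. By (C.2) and Lemmas C.1(a) and C.2(c), the planted set $T$ of a posterior sample $X$ satisfies $|T\triangle F|<2N$ w.o.p.

By Bayes' rule, $X^*$ is itself a posterior sample. So the atoms of $X$ also satisfy $|g-H|\le L\sqrt h$ w.o.p. The indices of $X$ do not depend on the transverse directions. Hence $|\langle c_j^{*\perp},c_j^\perp\rangle|\le L/\sqrt D$ w.o.p. for $j\notin T$. Consequently,
$$\langle X^*,X\rangle=|F|+\sum_{j\notin F}\frac{H\,g(c_j^*)}{|x_j|^2}+O(N).$$

Return to the original units. Three independent posterior samples satisfy $|\langle U^1,U^2-U^3\rangle|\le CNh$ w.o.p. By Markov's inequality, w.o.p. the posterior probability of the opposite event is negligible. Jensen's inequality now gives
$$\|\Sigma\|_F^2=\mathbb E\langle U^1-m,U^2-m\rangle^2\le(CNh)^2,$$
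$$\|\mathcal T\|_F^2=\mathbb E\langle U^1-m,U^2-m\rangle^3\le(CNh)^3,\qquad\operatorname{Var}\langle U,m\rangle\le(CNh)^2.$$

Under the joint law, $\langle U,x\rangle-t|U|^2$ is centered Gaussian with variance at most $Bh$. Its posterior variance is therefore at most $L^2h^2$ w.o.p. Now (C.5) and Cauchy–Schwarz give the third bound.

All three quantities are $\mathrm{poly}$-Lipschitz in time while $|x|\le d$. A union bound over a grid completes the proof. ∎

### C.5. Proof of Proposition 3.3

Work on the events of (C.1), Lemma C.1(b) and Lemma C.2, with $F_0=F\setminus[n]$. The rest of the argument is deterministic. Set
$$u_k=-\tfrac12(a_k+a_{k+1})\quad(0\le k<n),\qquad u_n=0,\qquad\Upsilon=|u_0|=O(nP).$$
*Epoch* $k$ is the interval $[u_{k-1},u_k]$. We will show that block $k$ fires during this epoch. The time $t_-$ corresponds to $u_0$.

A configuration is *good* if its planted set is $F_0\cup S$ for a pattern $S$ and its false part is regular. In epoch $k$, let $\pi$ be the posterior conditioned on good configurations with $S\supset[k-1]$.

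The *tracked* atoms are the planted atoms of $F$ and the shallow atoms. For these, let $w_c=\pi(c\in X)$ and $\lambda_c(u)=\int_u^0w_c$. We use the index $j$ for the atom $c_j^*$.

*Step 1. The posterior along the backward trajectory.* Split each non-shallow false atom into its radial and transverse parts. Integration gives
$$x(u)=x(0)-\sum_{\rm tracked}\lambda_c\,c-\sum_j\vartheta_j\,x_j-\zeta,\qquad|\vartheta_j|\le C\Upsilon/D.$$
Here $\zeta$ collects the integrals of $\mathbb E_\pi X^\perp$ and of the difference between the true posterior mean and $\mathbb E_\pi X$. We work on the maximal backward interval on which $|\zeta|\le h^{-0.4}$.

Up to a constant common to all configurations, the change in log-weight from time $0$ is
$$\sum_j\Big(\frac uH+O\Big(\frac\Upsilon D\Big)\Big)\big(g(c_j)-\bar g_j\big)-\Big(1+\frac uH\Big)\Big(\sum_{\rm tracked}\lambda_c\langle c,X\rangle+\langle\zeta,X\rangle\Big).\tag{C.6}$$
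For a good configuration, the terms from $F_0$ are constant. Regularity bounds the rest of the first sum by $P^{-6}$. Also $|\langle\zeta,X\rangle|\le\sqrt Bh^{-0.4}\le P^{-6}$.

A good configuration has at most $n+N^2$ tracked atoms outside $F_0$. So the $\lambda_c$ outside $F_0$ sum to at most $(n+N^2)\Upsilon$. By (C.1), inner products between distinct atoms contribute $O(P^{-6})$.

Define, for $j\in[n]$,
$$y_j(u)=\ell(c_j^*)+\sum_{i\in F_0}\log r_{ij}-\log\kappa_j-\lambda_j(u).$$
Then $\dot y_j=w_j$ and $y_j(0)=a_j+O(N^2)$. On good configurations, the posterior is proportional to
$$\prod_{j\in S}e^{y_j}\prod_{i<j\in S}r_{ij}\ \cdot\ \omega_S(\mathbf c)\exp\Big(-\sum_{c\in\mathbf c\ \rm shallow}\lambda_c+O(P^{-6})\Big).\tag{C.7}$$
For every $S$, deep configurations contribute at least $1/2$ to the sum of the second factor.

The configurations excluded from $\pi$ have negligible posterior mass. There are three cases.

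- *Irregular false parts.* The exponential of their first sum in (C.6) is at most $\mathcal E$, so Lemma C.2(b) applies.
- *Planted sets differing from $F_0\cup S$ in $l\ge1$ blocks outside $[n]$.* Removing $j\in F_0$ costs at least $a_j-\Upsilon\ge a_j/N^{O(1)}$ in log-weight, and adding $j\notin F$ costs $|a_j|$. By Lemma C.1(b1), the total cost is at least $l^2P/N^{O(1)}$. The couplings, Lemma C.2(c) and the choice of blocks contribute at most $l^2N^{O(1)}$. These terms have a negligible sum.
- *Patterns missing some $i<k$.* Here $y_i\ge a_i-|u|-O(N^2)\ge\mathsf g/3$. Compare with $S\cup[k-1]$, using (C.3).

*Step 2. The firing profile.* For $k<j$, put
$$\rho_{jk}=\prod_{i\in[k]}r_{ij},\qquad Q_{jk}=\frac{\rho_{jk}}{\rho_{j,j-1}}=V([k]\cup\{j\})\le N^{O(1)}.$$
In epoch $k$, let $\psi=y_k+\log\rho_{k,k-1}$ and $f=1/(1+e^{-\psi})$. We prove by backward induction that
$$\mathsf g/4\le e^{-y_j(u_{j-1})}/\rho_{j,j-1}\le2\Upsilon.\tag{C.8}$$

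Assume (C.8) for all $j>k$. Since $y_j$ is nondecreasing, $e^{y_j}\rho_{j,j-1}\le4/\mathsf g$ throughout epoch $k$.

Call the shallow atoms and the planted atoms $j\in[n]\setminus[k]$ *light*. Let $i\in\{0,1\}$ indicate whether $k\in S$. Relative to the pattern $[k-1+i]$, the first factor of (C.7) equals
$$V(S)\prod_{j\in S,\ j>k}e^{y_j}\rho_{j,j-1}.$$
By Lemma C.1(b3) and (C.3), patterns with $v\ge1$ light planted atoms have total relative mass at most $\eta^v$.

Let $\#'$ be the number of light atoms in $X$. For either value of $i$, it follows that
$$\mathbb E_\pi[\#'\mid i]\le\eta,\qquad\mathbb E_\pi[\#'(\#'-1)\mid i]\le\eta^2,\tag{C.9}$$
$$\pi(j\in S\mid i)=e^{y_j}\rho_{j,k-1+i}+O(\eta^2)\quad(j>k),\qquad w_k=f+O\big(\eta f(1-f)\big).\tag{C.10}$$

Hence $\frac d{du}(\psi-e^{-\psi})=w_k/f=1+O(\eta)$. In later epochs $w_k=1$, so $\psi(u_k)=a_k+u_k+O(N^2)$. Since $\eta\Upsilon=N^{O(1)}$,
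$$\psi-e^{-\psi}=a_k+u+O(N^{O(1)}).$$
Evaluating at $u_{k-1}$ proves (C.8) for $j=k$. It also shows that $f\ge1/(3\Upsilon)$, and that $f$ increases from $O(\eta)$ to $1-O(\eta)$. As $\dot f=f(1-f)w_k$, we obtain
$$\int_{u_{k-1}}^{u_k}w_k(1-w_k)f\,du=1+O(\eta).\tag{C.11}$$

The same bounds on pattern masses, with Lemma C.2(d), give
$$\|\mathbb E_\pi X^\perp X^{\perp\top}\|\le C/D.\tag{C.12}$$
Thus $|\zeta|\le C\Upsilon/\sqrt D<h^{-0.4}$. The maximal interval in Step 1 is therefore all of $[u_0,0]$.

The pattern bounds have one further consequence. Let $u_c$ be the last time at which the atom $c$ is light. By (C.7) and (C.8), $w_c(u)\le\eta\exp(-\int_u^{u_c}w_c)$ for $u\le u_c$. Integrating gives
$$\exp\int_{u_0}^{u_c}w_c\le1+\eta\Upsilon=N^{O(1)}.\tag{C.13}$$
In particular, $e^{-y_j}/\rho_{j,j-1}\le N^{O(1)}P$ while $j$ is light.

*Step 3. The tangent equation.* Start a tangent vector at a time $u_*$. Write $\xi=\sum_c\alpha_cc+\xi^\circ$, summing over tracked atoms outside $F_0$, where
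$$\dot\alpha_c=(1+u/H)\operatorname{Cov}_\pi\big(\mathbf 1_{c\in X},\langle X,\xi\rangle\big).$$
Put $\mathcal G(u)=h|\xi^\circ(u_*)|+\sup_{[u_*,u]}\sum_c|\alpha_c|$. Let $\mathcal O(u)$ be the largest oscillation of $\langle X,\xi\rangle$ over good configurations during $[u_*,u]$.

The increment of $\xi^\circ$ has three parts:

- a radial part $\sum_j\vartheta_j'x_j$, with $|\vartheta_j'|\le C\Upsilon\mathcal O/D$;
- a transverse part of norm at most $C\Upsilon\mathcal O/\sqrt D$, by (C.12);
- a remainder bounded by a negligible multiple of $\sup|\xi|$.

The first two contribute at most $C\Upsilon\mathcal O(h/D+\sqrt{B/D})$ to the oscillation. Absorbing these terms and using (C.1), we get $\mathcal O\le C\mathcal G$ and $|\xi|\le h\mathcal G$. On good configurations,
$$\langle X,\xi\rangle=\text{const}+\sum_{c\in X}\alpha_c+O(P^{-6}\mathcal G).$$
Likewise, $\langle c_j^*,\xi\rangle=\alpha_j+O(P^{-6}\mathcal G)$ for $j\in[n]$.

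Let $\mathcal A=\sum_{\rm light}|\alpha_c|$. In epoch $k$, the coefficients $\alpha_1,\dots,\alpha_{k-1}$ are constant. By (C.9),
$$\dot\alpha_k=w_k(1-w_k)\big(\alpha_k+O(\eta\mathcal A)\big)+O(P^{-5}\mathcal G),\tag{C.14}$$
$$\dot\alpha_c=w_c\alpha_c+\delta_c\,w_k(1-w_k)\alpha_k+e_c\qquad(c\text{ light}).\tag{C.15}$$
Here $\delta_c=\pi(c\in X\mid i=1)-\pi(c\in X\mid i=0)$, and
$$\sum_c|\delta_c|\le\eta,\qquad\sum_c|e_c|\le\eta^2\mathcal A+P^{-5}\mathcal G.$$

We use two kinds of initial data.

- **(I)** The time $u_*$ lies in epoch $k_*$, the vector $\xi(u_*)$ is arbitrary, and $\alpha(u_*)=0$. Put $\mathcal M_0=b^{-k_*}h|\xi(u_*)|$.
- **(II)** We take $u_*=u_0$ and $\xi^\circ(u_0)=0$. The only nonzero coefficient is $\alpha_{j_0}(u_0)=be^{y_{j_0}(u_0)}\le\eta$, where $j_0$ is the root of $n$. Put $\mathcal M_0=1$.

In epoch $k$, define $\Theta=\alpha_k/f$. This quantity measures the shift of the $k$-th firing time. Let
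$$\mathcal M=\mathcal M_0+\sup_{[u_*,0]}b^{-k}|\Theta|,$$
where $k$ is the current epoch. Then $\mathcal G\le(n+1)b^k\mathcal M+\sup_{[u_*,u]}\mathcal A$.

Apply variation of constants to (C.15), using (C.11) and (C.13). This gives
$$\sup_{[u_*,u]}\mathcal A\le\eta b^k\mathcal M+N^{O(1)}\Upsilon\Big(\eta^2\sup_{[u_*,u]}\mathcal A+P^{-5}\mathcal G\Big).$$
Therefore $\mathcal A\le\eta b^k\mathcal M$ and $\mathcal G\le2nb^k\mathcal M$.

By (C.14),
$$\dot\Theta=\Theta\,w_k(f-w_k)+O(\eta\mathcal A)+O(P^{-5}\mathcal G/f).$$
Thus $\Theta$ varies by $O(\eta b^k\mathcal M)$ within epoch $k$. Let $\Theta_k$ be its value at the start of the epoch, with $\Theta_k=0$ for $k\le k_*$ in case (I).

For $j>k$, (C.10) gives $\delta_j=e^{y_j}(\rho_{jk}-\rho_{j,k-1})+O(\eta^2)$. Multiply (C.15) by the integrating factor $e^{-y_j}/\rho_{j,j-1}$, which is at most $N^{O(1)}P$, and integrate up to $u_{j-1}$. Using (C.8) and (C.11), we obtain
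$$\Theta_j=b^j\iota_j+\sum_{k=1}^{j-1}(Q_{jk}-Q_{j,k-1})\Theta_k+O(\eta b^j\mathcal M).\tag{C.16}$$
In case (I), $\iota_j=0$. In case (II), $\iota_j=\mathbf 1_{j=j_0}$, because $Q_{j_00}=b^{j_0-1}$.

*Step 4. Solving the recursion.* For $k\ge\mathsf p(j)$, we have $Q_{jk}=b^{j-1-k}$. For $k<\mathsf p(j)$, we have $Q_{jk}\le b^{j-1-k}/q$.

Set $\bar\Theta_j=b^{-j}\Theta_j$ and $\bar\Theta_0=0$. Choose $C_0$ so that $\eta\le1/q$. Then (C.16) becomes
$$\bar\Theta_j=\iota_j+b^{-1}\bar\Theta_{\mathsf p(j)}-(1-b^{-1})\sum_{\mathsf p(j)<k<j}\bar\Theta_k+O(n\mathcal M/q).$$
Define $Y_j=\bar\Theta_j+(1-b^{-1})\sum_{k<j}\bar\Theta_k$, with $Y_0=0$. The recursion reduces to
$$Y_j=Y_{\mathsf p(j)}+\iota_j+O(n\mathcal M/q),\qquad Y_j-Y_{j-1}=\bar\Theta_j-b^{-1}\bar\Theta_{j-1}.$$
The second identity gives $\max|\bar\Theta_j|\le2n\max|Y_j|$. Recall that $n^3/q=o(1)$.

In case (I), it follows that $\mathcal M\le2\mathcal M_0$. Hence the Jacobian from a time in epoch $k_*$ to a later time in epoch $k$ has norm at most $\mathrm{poly}\cdot b^{k-k_*}$.

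In case (II), it follows that $\mathcal M\le5n$ and
$$Y_j=\mathbf 1\{j\text{ has root }j_0\}+o(1).$$
By Lemma C.1(b4), $Y_n-Y_{n-1}=1+o(1)$. So one of $|\bar\Theta_n|,|\bar\Theta_{n-1}|$ is at least $1/3$. Since $\alpha_j(0)=\Theta_j+O(\eta b^j\mathcal M)$, we get $|\xi(0)|\ge b^n/10$, while $|\xi(u_0)|\le1$.

Finally, $\log b^n=(1+o(1))n/N=(1+o(1))L^{10}$. Both assertions of the proposition follow. ∎

## Appendix D. Proof of Results in Section 3.3

### D.1. Gates localize time

**Lemma D.1.** *W.o.p., the unperturbed trajectory has the following property. For every $t_0\in[1,2]$ and any two factors, there is a gate $\phi$ not involving these factors whose posterior mean $\chi$ switches near $t_0$. Precisely, on $[1,2]$, the quantity $1-\chi$ is negligible for $t\le t_0-\Delta$, and $\chi$ is negligible for $t\ge t_0+6\Delta$.*

*Proof.* A clock of scale $\varrho$ at time $t$ is a clock of scale one at time $s=\varrho t$. For scale one, the posterior weights satisfy
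$$\frac d{ds}\log w_c=\langle c-m,x\rangle+s\langle c-m,m\rangle.$$
For the heaviest vector, the first term is nonnegative. The second is at least $s[(1-w_c)(2w_c-1)-0.002]$. Thus a weight that reaches $0.6$ crosses $[0.6,0.9]$ upward at speed at least $s/25$, and then stays at least $0.9$. Let $s_*$ be the time at which a weight equals $3/4$.

At $s^2=\Lambda/2$, the mutual information is at most $\Lambda/4$. Fano's inequality gives $\mathbb E\max_cw_c\le1/4+o(1)$, so $\mathbb P(s_*^2\le\Lambda/2)\le1/3+o(1)$.

At $s^2=16\Lambda$, the true vector $c$ satisfies
$$\mathbb E\sum_{c'\ne c}\sqrt{w_{c'}/w_c}=\sum_{c'\ne c}e^{-s^2|c-c'|^2/8}=o(1).$$
Therefore $\mathbb P(\Lambda/2\le s_*^2\le16\Lambda)\ge1/2$.

Sum this bound over the geometric grid of scales. For $t'\in[1,2.1]$, the expected number of clocks crossing $3/4$ during $[t',t'(1+\Delta))$ is at least $2L^6$. The clocks are independent. By Chernoff's bound and a union bound, w.o.p. every interval $[t_0,t_0+5\Delta]$ contains at least $L^6+2$ crossings.

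Choose $L^6$ of these clocks outside the two given factors, and prescribe the labels of their winning vectors. Each winner has weight at most $3/4-cL^{-2}$ before $t_0-\Delta$, and at least $3/4+cL^{-2}$ after $t_0+6\Delta$.

The labels are independent of the unperturbed trajectory. At any time, the other vectors sharing a winner's label have expected posterior mass at most $e^{-L^2}$. By Markov's inequality on a time grid, w.o.p. this mass is at most $1/d$ for all clocks and all $t\in[1,2]$.

The posterior is a product measure. Hoeffding's inequality bounds the error probability of the gate by $\exp(-cL^6L^{-4})$, which is negligible. ∎

### D.2. Proof of Proposition 3.4

Fix $T\in[1,2]$, and parametrize trajectories by their endpoint $x(T)$. Since $|U_\theta-U|\le\varepsilon\,\mathrm{poly}$, the law of this endpoint is within $\varepsilon\,\mathrm{poly}$ in total variation of the unperturbed law. We may therefore draw it from the unperturbed law, independently of $\theta$.

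Assume that the unperturbed trajectory through it satisfies Proposition 3.2 and Lemma D.1. Assume also that it stays in $|x|\le d$ and has an idle component of norm at least one. All of this holds w.o.p.

The backward flow is a contraction. Hence the perturbed and unperturbed trajectories differ by at most $\varepsilon\,\mathrm{poly}$ on $[1,T]$. The same is true of the derivatives of $m$ used below.

*Step 1. Derivatives in $\theta$ are rarely large.* For non-idle coordinate vectors $v_0,\xi_0$, let
$$\mathcal F(\theta)=\langle v_0,J_{1,T}\,\xi_0\rangle.$$
Fix all parameters except $\theta_a$. The field $m$ is holomorphic, with derivatives bounded by $\mathrm{poly}$, under complex changes of $(x,\theta_a)$ of size $1/\mathrm{poly}$. Indeed, such changes alter every posterior exponent by at most $1/10$.

The linearized backward flow also contracts complex vectors. So the backward trajectory remains in this neighborhood when $\theta_a$ lies in a smaller disc of radius $1/\mathrm{poly}$. On that disc, $\mathcal F$ is holomorphic and bounded by $e^{\mathrm{poly}}$.

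A real Taylor polynomial $\mathcal F_0$ of degree $\mathrm{poly}$ therefore approximates $\mathcal F$ within $1$ in $C^1$ on the range of $\theta_a$. It has $\mathrm{poly}$ intervals of monotonicity. On each, $\int|\mathcal F_0'|/(1+|\mathcal F_0|)\le\mathrm{poly}$. Hence
$$\mathbb E_\theta\frac{|\partial_a\mathcal F|}{1+|\mathcal F|}\le\mathrm{poly}\cdot\frac{|\mathcal I|}\varepsilon.$$
Sum over $a,v_0,\xi_0$ and apply Markov's inequality. Since $\|J_{1,T}\|\ge1$, we obtain, w.o.p. for all $v_0,\xi_0$,
$$\max_a|\partial_a\mathcal F|\le\varepsilon^{-1}e^{CL^8}\|J_{1,T}\|.\tag{D.1}$$
Put $\mathcal D=\varepsilon^{-5/4}\|J_{1,T}\|$. This dominates $\mathrm{poly}$ times the right side of (D.1).

*Step 2. The variation formula.* Along the perturbed trajectory, let $\xi(t)=J_{1,t}\xi_0$ and $v(t)=J_{t,T}^\top v_0$. Define $p$ by
$$\dot p=-\nabla m\,p-\nabla^2m[v,\xi],\qquad p(1)=0.$$
For a vector field $Y$, write $\mathcal K[Y]=\langle v,\nabla Y\,\xi\rangle+\langle p,Y\rangle$.

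A variation $\delta m$ moves the trajectory by $\delta x$, where $\dot{\delta x}=\nabla m\,\delta x+\delta m$ and $\delta x(T)=0$. Integrating the derivative of $\langle p,\delta x\rangle$ gives the first identity below. The second follows from the product rule:
$$\delta\mathcal F=\int_1^T\mathcal K[\delta m]\,dt,\qquad\frac d{dt}\mathcal K[Y]=\mathcal K\big[\partial_tY+(\nabla Y)m-(\nabla m)Y\big].\tag{D.2}$$

Let $|\cdot|_*$ be the maximum of the Euclidean norms over the factors. Set
$$\mathcal Q=\max_t|v|_*|\xi|_*,\qquad\mathcal P=\Lambda^{-1/2}\max_t|p|_*.$$
Since $\nabla m\succeq0$, we have $\mathcal P\le\mathrm{poly}\cdot\mathcal Q$. Our aim is to prove $\mathcal Q\le C\mathcal D$.

Up to errors $\varepsilon\,\mathrm{poly}\cdot\mathcal Q$, we may evaluate all coefficients on the unperturbed trajectory. We may also discard the idle components of $v,\xi,p$. These vanish at $T,1,1$, respectively, and are driven only by the perturbation. Below, we suppress errors that are negligible multiples of $\mathcal Q$.

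Let $A$ be an antisymmetric matrix and $e$ a vector. Assume both have size at most $\mathrm{poly}$ and are supported on two factors and the idle subspace. Choose $\phi$ by Lemma D.1. The displacement $\delta U=\phi(U)(AU+e)$ is a combination of the directions in (2.2). By (D.1), $|\delta\mathcal F|\le\mathcal D$.

Put $Y=Ax+te$, $z=x-tm$ and $\varphi=\langle Y,z\rangle$. By independence of the factors and antisymmetry, the log-partition function of the posterior varies by $\chi\varphi$. Hence $\delta m=\nabla(\chi\varphi)/t$. Moreover,
$$\nabla\varphi/t=e+Am-t\Sigma Y=\partial_tY+(\nabla Y)m-(\nabla m)Y.$$
Write $K(t)=\mathcal K[Y]$. Then (D.2) gives
$$\delta\mathcal F=\int_1^T(\chi\dot K+\mathcal R)\,dt,\qquad t\mathcal R=\partial_v\chi\,\partial_\xi\varphi+\partial_\xi\chi\,\partial_v\varphi+\varphi\,(\partial_v\partial_\xi\chi+\partial_p\chi).$$

Let $I_0=[t_0-\Delta,t_0+6\Delta]\cap[1,T]$. Outside $I_0$, the gate is almost deterministic, so the spatial derivatives of $\chi$ are negligible. Also $|K(1)|\le\mathrm{poly}\cdot\|J_{1,T}\|\le\mathcal D$. Therefore, for $t_0\in[1,T]$,
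$$|K(t_0)|\le2\mathcal D+2\int_{I_0}\big(|\dot K|+|\mathcal R|\big)\,dt.\tag{D.3}$$

The gate depends on $L^6$ independent factors, each with covariance $O(\Lambda)$. Cauchy–Schwarz gives, for every vector $w$,
$$|\partial_w\chi|\le CL^3\sqrt\Lambda\,|w|_*,\qquad|\partial_v\partial_\xi\chi|\le CL^6\Lambda\mathcal Q.$$
Proposition 3.2 gives $|\dot p|_*\le C\Lambda^{3/2}(\mathcal P+\mathcal Q)$.

For a unit vector $e$ supported on at most two non-idle factors, add an idle vector of norm at most $\mathrm{poly}$ to obtain $e'\perp z(t_0)$. Put $y=x-t\,x(t_0)/t_0$. Along the trajectory,
$$\dot z=-t\dot m,\qquad\langle e',\dot y\rangle=\langle e,m(t)-m(t_0)\rangle.$$
Since $\Lambda\Delta=L^{-2}$, on $I_0$ we have
$$|\langle e',z\rangle|+|\langle e',\dot y\rangle|\le CL^{-2}\sqrt\Lambda,\qquad|\langle e',y\rangle|\le CL^{-4}/\sqrt\Lambda.\tag{D.4}$$

*Step 3. Translations control $\mathcal P$.* Choose a time $t_0$ and a factor attaining $\mathcal P$. Let $e$ be the direction of $p(t_0)$ in that factor, and take $Y=te'$. Then $K(t_0)\ge\sqrt\Lambda\,\mathcal P$.

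On $I_0$, we have $|\varphi|\le CL^{-2}\sqrt\Lambda$ and $|\partial_w\varphi|\le C\Lambda|w|_*$ for non-idle $w$. Consequently,
$$\int_{I_0}\big(|\dot K|+|\mathcal R|\big)\,dt\le C\sqrt\Lambda\,\big(L^2\mathcal Q+\mathcal P/L\big).$$
By (D.3),
$$\mathcal P\le C\mathcal D+CL^2\mathcal Q.\tag{D.5}$$

*Step 4. Rotations control $\mathcal Q$.* Choose a time $t_0$ and at most two factors attaining $\mathcal Q$. Let $\bar v,\bar\xi$ be the projections of $v,\xi$ on these factors.

The unperturbed equations conserve $\langle\bar v,\bar\xi\rangle$. Evaluating it at time $1$ gives $|\langle\bar v,\bar\xi\rangle|\le\mathcal D$.

Let $e_1,e_2$ be the unit directions of $\bar v(t_0),\bar\xi(t_0)$. Take
$$A=e_1'e_2'^\top-e_2'e_1'^\top,\qquad Y=Ay.$$
Then $K=\langle v,A\xi\rangle+\langle p,Ay\rangle$, and
$$K(t_0)=|\bar v||\bar\xi|-\frac{\langle\bar v,\bar\xi\rangle^2}{|\bar v||\bar\xi|}\ge\mathcal Q-\mathcal D.$$

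By (D.4), on $I_0$ we have $|\varphi|\le CL^{-6}$ and $|\partial_w\varphi|\le CL^{-2}\sqrt\Lambda|w|_*$ for non-idle $w$. Hence
$$\int_{I_0}|\dot K|\,dt\le C\big(L^{-2}\mathcal Q+L^{-4}\mathcal P\big),\qquad\int_{I_0}|\mathcal R|\,dt\le C\big(L^{-1}\mathcal Q+L^{-5}\mathcal P\big).$$
Combining these with (D.3) and (D.5) gives $\mathcal Q\le C\mathcal D+C\mathcal Q/L$. Thus $\mathcal Q\le C\mathcal D$.

*Step 5. From coordinates to norms.* For an idle coordinate vector $e$,
$$J_{1,t}e=e+\int_1^tJ_{s,t}\nabla m\,e\,ds$$
has norm at most $1+\varepsilon\,\mathrm{poly}\cdot\|J_{1,t}\|$. Every column of $J_{1,t}$ has norm at least one. So some non-idle column has norm at least $\|J_{1,t}\|/(4\sqrt d)$. The same argument applies to $J_{t,T}^\top$. Therefore
$$\|J_{t,T}\|\,\|J_{1,t}\|\le\mathrm{poly}\cdot\varepsilon^{-5/4}\|J_{1,T}\|\qquad(1\le t\le T).$$

Take a union bound over a grid of values of $T$ with spacing $1/\mathrm{poly}$. Between grid points, the Jacobian norms change by bounded factors. This proves the proposition. ∎

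## Appendix E. Proof of Results in Sections 3.4 and 3.5

### E.1. Proof of Theorem 3.5

*Step 1. Amplification survives the perturbation.* Fix $t_0\in[1+P^2/h,2]$. As in Appendix D.2, compare the perturbed and unperturbed trajectories with the same endpoint at $t_0$. Denote their Jacobians by $J$ and $J^0$. The generators differ by a matrix $E(t)$ of norm at most $\varepsilon\,\mathrm{poly}$.

Let $t_-$ be given by Proposition 3.3 for an amplifier critical at $t_0$, and let $\Gamma\ge e^{L^{10}/2}$ be its gain. Duhamel's formula, used twice, gives
$$J_{t_-,t_0}=J^0_{t_-,t_0}+\int J^0_{s,t_0}E(s)J^0_{t_-,s}\,ds+\iint_{s\le s'}J^0_{s',t_0}E(s')J_{s,s'}E(s)J^0_{t_-,s}\,ds\,ds'.$$
Compress this identity to the amplifier's coordinates, which $J^0$ preserves. Propositions 3.3 and 2.1(b) yield
$$\|J_{t_-,t_0}\|\ge\Gamma\big(1-\varepsilon\,\mathrm{poly}-\varepsilon^2\,\mathrm{poly}\cdot\|J_{t_-,t_0}\|\big).$$
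Since $\Gamma\ge\varepsilon^{-2}$, this forces $\|J_{t_-,t_0}\|\ge\varepsilon^{-7/4}$. The conclusion holds with probability $1-o(1)$.

*Step 2. The gains multiply.* Take $\lfloor h/P^2\rfloor$ consecutive intervals of length $P^2/h$ in $[1,2]$. By Markov's inequality, with probability $1-o(1)$, Step 1 succeeds on at least half of them.

On each successful interval, Proposition 3.4 shows that $\|J_{1,t}\|$ grows by a factor at least $\varepsilon^{-1/4}$. On the others it does not decrease. Thus, for $C$ large in the definition of $\mathsf K$,
$$\|J_{0,2}\|\ge\|J_{1,2}\|\ge e^{h/P^2}\ge e^{2\mathsf K}.\tag{E.1}$$

*Step 3. Finite perturbations.* Let $s=e^{-2\mathsf K}$. Start a second trajectory at $x'(1)=x(1)+sZ'$, where $Z'$ is an independent standard Gaussian. Put $\delta=x'-x$ and $\gamma(t)=s\|J_{1,t}\|$.

By (E.1), there is a first time $T\le2$ at which $\gamma(T)=\varepsilon^2$. This time does not depend on $Z'$. With probability $1-o(1)$,
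$$|Z'|\le d,\qquad|J_{1,T}Z'|\ge\|J_{1,T}\|/d.$$

Taylor's formula and Proposition 3.4 give
$$|\delta(t)-sJ_{1,t}Z'|\le\mathrm{poly}\cdot\varepsilon^{-3/2}\int_1^t\frac{\gamma(t)}{\gamma(t')}\,|\delta(t')|^2\,dt'.$$
As long as $|\delta|\le2d\gamma$ and $t\le T$, the right side is at most $\mathrm{poly}\cdot\varepsilon^{1/2}\gamma(t)$. By continuity, this bound persists up to $T$. Hence
$$|\delta(2)|\ge|\delta(T)|\ge\varepsilon^2/(2d).$$

*Step 4. Fixing the target.* By Fubini's theorem, we can fix the atoms, couplings, labels and $\theta$ so that all these events have probability $1-o(1)$ over $(X_0,Z')$. Then (E.1) proves (a).

Let $X_0'$ be the seed of the second trajectory. Backward contraction gives $|X_0'-X_0|\le s|Z'|$. The laws of $x(1)$ and $x'(1)$ are the same mixture with noise covariances $I_d$ and $(1+s^2)I_d$. So the law of $X_0'$ is within $o(1)$ of $\mu_0$ in total variation.

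If $G$ is $e^{\mathsf K}$-Lipschitz, then with probability $1-o(1)$,
$$|G(X_0)-G(X_0')|\le de^{-\mathsf K},\qquad|g^*(X_0)-g^*(X_0')|\ge\varepsilon^2/(2d).$$
The error $|G-g^*|$ is therefore at least $\varepsilon^3$ at one of the two seeds. It follows that
$$\mu_0\{|G-g^*|\ge\varepsilon^3\}\ge\tfrac12-o(1).$$
Since $\varepsilon^3\ge e^{-(\log d)^{10}}$, this proves (b). ∎

### E.2. Proofs of the corollaries

*Proof of Corollary 3.6.* With $e(t)$ as in Appendix B, the function
$$t\mapsto\sigma^2t^2+\frac{e(0)-e(t)}{R^2}$$
increases from $0$ to at most $2$. Choose the grid so that its increments are equal. The first claim follows from (B.1) and the arithmetic–geometric mean inequality. The second follows from Theorem 3.5(a) and the chain rule. ∎

*Proof of Corollary 3.7.* Take $\nu$ and $g^*$ from Theorem 3.5, and write $g^*=\mathrm{id}+k$. Then $|k|\le\sqrt d$.

Let $\vartheta=e^{-\mathsf K/2}$, and let $O$ rotate the two halves of $\mathbb R^{2d}$ into each other by the angle $\vartheta$. Let $\mu_1$ be the Gaussian smoothing of $\nu\otimes\delta_0$, and let $\mu_1'=O_\sharp\mu_1$. Coupling the latent points and using the same Gaussian noise gives $W_2(\mu_1,\mu_1')\le\vartheta\sqrt d$.

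The two flow maps are $\tilde g(x,x')=(g^*(x),x')$ and $O\tilde gO^{-1}$. Denote their $L^2$ distance by $\delta$. For independent standard Gaussians $Z,Z'$,
$$\|k(Z\cos\vartheta+Z'\sin\vartheta)-k(Z)\|_{L^2}\le\delta+\vartheta\sqrt d.$$

Define $G(x)=x+\mathbb E\,k(x\cos\vartheta+Z'\sin\vartheta)$. Gaussian integration by parts bounds its Lipschitz constant by $1+\sqrt d\cot\vartheta\le e^{\mathsf K}$. Theorem 3.5(b) and Jensen's inequality give
$$3^{-1/2}e^{-(\log d)^{10}}\le\|G-g^*\|_{L^2(\mu_0)}\le\delta+\vartheta\sqrt d.$$
This proves the lower bound on $\delta$. The statement about $\alpha$ follows by taking logarithms. ∎
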